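# The worst-case quality of matrix lifting bounds for the maximum k-partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sotirov's matrix lifting relaxation of the graph partition problem uses the prescribed subset sizes only through their number $k$, their sum, and the sum of their squares. We ask how much can be lost in this way for the maximum $k$-partition problem with nonnegative weights.

We prove that the relaxation with triangle inequalities has integrality gap exactly 2 for every $k\ge 2$. The upper bound holds even without the semidefiniteness constraint. The lower bound persists after adding all inequalities that are valid for partitions into $k$ subsets of arbitrary sizes. Without triangle inequalities, the gap is 2 for $k=2$ and lies between 2 and $15/7$ for every $k\ge 3$. The same values hold for the worst-case ratio to the vector lifting bound with nonnegativity constraints. Without those constraints, vector lifting itself has gap exactly 2.

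**Keywords:** graph partition, matrix lifting, vector lifting, triangle inequalities, integrality gap

## 1 Introduction

Consider a graph with vertex set $V$, $|V|=n$, and edge weights $w_{ab}\ge 0$, not all zero. Let $k\ge2$, and let $m_1\ge\dots\ge m_k\ge 1$ be integers with sum $n$. The *maximum $k$-partition problem* asks for a partition of $V$ into subsets of these sizes that maximizes the weight of the edges between different subsets. We denote its optimal value by $\mathrm{OPT}$. Except in Remark 12, all problems in this paper are maximization problems.

Sotirov [13] introduced the following semidefinite programming (SDP) relaxation, in which $Y_{ab}$ models the event that $a$ and $b$ lie in the same subset:

$$
(\mathrm{GPP_{RS}})\qquad
\begin{array}{rl}
\max & \sum_{a<b} w_{ab}(1-Y_{ab})\\
\text{s.t.} & \operatorname{diag}(Y)=u,\quad \operatorname{tr}(JY)=\sum_{i=1}^k m_i^2,\\
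& kY-J\succeq 0,\quad Y\ge 0 .
\end{array}
$$

Here $u$ and $J$ are the all-ones vector and matrix. She also proposed adding the triangle inequalities

$$
Y_{ab}+Y_{ac}\le 1+Y_{bc}\qquad (a,b,c\in V). \tag{1}
$$

We call the resulting relaxation $\mathrm{GPP_{RS\triangle}}$.

These *matrix lifting* relaxations retain little information about the sizes. For example, they do not distinguish $m=(4,4,1)$ from $m=(5,2,2)$, so even their integer points need not be feasible partitions. The *vector lifting* relaxation $\mathrm{GPP_{ZW}}$ of Wolkowicz and Zhao [14], and its version $\mathrm{GPP_{ZWN}}$ with nonnegativity constraints, have constraints for each $m_i$, but their order is about $nk$. It is proved in [13] that $\mathrm{GPP_{ZWN}}$ dominates $\mathrm{GPP_{RS}}$, yet the two bounds are close on all maximization instances reported there. This suggests the following question.

*Are the matrix lifting bounds within a constant factor of the vector lifting bound, and of the optimum, for all $k$ and all sizes? If so, what is the factor, and can cutting planes reduce it?*

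For equal sizes the two liftings are equivalent [12, 13], and SDP rounding was analyzed by Frieze and Jerrum [5] for $k=2$ and by Andersson [2] for general $k$. For unequal sizes, Van Dam and Sotirov [3] evaluated $\mathrm{GPP_{RS}}$ on strongly regular graphs. They showed that (1) does not improve the bound on any of these graphs except the pentagon. De Meijer, Sotirov, Wiegele, and Zhao [9] computed SDP bounds with cutting planes for large equipartition and bisection instances.

The closest work for arbitrary sizes is that of Ageev and Sviridenko [1]. They obtained a $1/2$-approximation algorithm by pipage rounding of a linear program whose variables assign vertices to subsets. For $k=2$, SDP-based guarantees were given by Feige and Langberg [4] and by Han, Ye, and Zhang [7]. Using the Lasserre hierarchy, Raghavendra and Tan [11] reached the ratio $0.858-\varepsilon$ for two subsets of linear size. Makarychev, Pittu, and Vakilian [8] extended this to two subsets of any sizes.

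Our subject is the quality of the bounds in [13], and we do not claim a better approximation algorithm. We use the rounding step of [1], but matrix lifting has no assignment variables to which it could be applied. The main task is to construct them from $Y$. We are not aware of an earlier guarantee for $\mathrm{GPP_{RS}}$ or $\mathrm{GPP_{RS\triangle}}$ that holds for all $k$ and all sizes.

### Main results and outline

For fixed $k$, the *gap* of a relaxation is the supremum of its optimal value divided by $\mathrm{OPT}$, over all $n$, all sizes, and all nonnegative weights. We obtain the following values.

| Relaxation | Gap for $k=2$ | Gap for each $k\ge3$ |
|---|---|---|
| $\mathrm{GPP_{RS}}$ | $2$ | between $2$ and $15/7$ |
| $\mathrm{GPP_{RS\triangle}}$, with or without semidefiniteness | $2$ | $2$ |
| $\mathrm{GPP_{RS}}$ with all inequalities valid for partitions into $k$ subsets | $2$ | $2$ |
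| $\mathrm{GPP_{ZW}}$ | $2$ | $2$ |

The table remains correct when $\mathrm{OPT}$ is replaced by the bound $\mathrm{GPP_{ZWN}}$.

Section 2 recalls the rounding step, and Section 3 applies it to vector lifting. Section 4 contains the two main upper bounds. Theorem 5 rests on an inequality for finite metric spaces, which we derive from the dual of an assignment problem. Theorem 8 uses a hyperplane rounding whose every outcome respects the size restriction. The lower bounds are in Section 5.

### Notation

The name of a relaxation also denotes its optimal value. We set

$$
W=\sum_{a<b}w_{ab},\qquad s=\frac1{n^2}\sum_{i=1}^k m_i^2,\qquad t=n-m_1,\qquad K=1+\frac1{t^2}\sum_{i=2}^k m_i^2 .
$$

Then $1<K\le 2$ and

$$
n^2-\sum_{i=1}^k m_i^2=2nt-Kt^2. \tag{2}
$$

Since $s\le m_1/n$, the condition $s>1/2$ implies $t<n/2$.

## 2 Fractional partitions

A *fractional partition* is a nonnegative $n\times k$ matrix $X$ with row sums $1$ and column sums $m_1,\dots,m_k$. We write $X_a$ for row $a$, and put

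$$
F(X)=\sum_{a<b}w_{ab}\,(1-\langle X_a,X_b\rangle).
$$

The next lemma is the pipage rounding of Ageev and Sviridenko [1]. We include the short proof.

**Lemma 1.** *Every fractional partition $X$ satisfies $F(X)\le \mathrm{OPT}$. In particular, $\mathrm{OPT}\ge(1-s)W$.*

*Proof.* Among the maximizers of $F$, choose $X$ with the fewest noninteger entries. View these entries as the edges of a bipartite graph on the rows and columns. The row and column sums are integers, so this graph has no vertex of degree one.

If the graph has an edge, it therefore has a cycle. Let $\Delta$ have entries $+1$ and $-1$ alternately on the cycle, and zeros elsewhere. Each nonzero column of $\Delta$ has exactly one entry of each sign, so $F(X+\varepsilon\Delta)$ is convex in $\varepsilon$. One endpoint of the interval on which $X+\varepsilon\Delta\ge0$ then gives a maximizer with fewer noninteger entries, a contradiction. Thus $X$ is integral.

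For the second statement, take all rows equal to $(m_1,\dots,m_k)/n$. □

For $x\in[0,1]^n$ define

$$
f_{ab}(x)=x_a+x_b-2x_ax_b,\qquad f(x)=\sum_{a<b}w_{ab}f_{ab}(x).
$$

**Lemma 2.** *Let $t\le n/2$.*

*(i) If $y\in[0,1]^n$ and $\sum_a y_a\ge n-Kt$, then $\mathrm{OPT}\ge \frac1K\sum_{a<b}w_{ab}(1-y_ay_b)$.*

*(ii) If $x\in[0,1]^n$ and $\sum_a x_a\le t$, then $\mathrm{OPT}\ge\min\{f(x),W/2\}$.*

*Proof.* For $x\in[0,1]^n$ with $\sum_a x_a=t$, set $X_{a1}=1-x_a$ and $X_{ai}=x_am_i/t$ for $i\ge2$. This is a fractional partition, so Lemma 1 gives

$$
\mathrm{OPT}\ge\sum_{a<b}w_{ab}(x_a+x_b-Kx_ax_b)\ge f(x). \tag{3}
$$

(i) We have $n-Kt\ge0$, and scaling $y$ down does not decrease the claimed bound. We may therefore assume that $\sum_a y_a=n-Kt$. The first inequality in (3), applied to $x=(u-y)/K$, gives the result.

(ii) Choose $\gamma\in[0,1]$ such that $x'=\gamma x+(1-\gamma)u/2$ has sum $t$. From $f_{ab}(x)=\frac12-2(x_a-\frac12)(x_b-\frac12)$ we get $f(x')=\gamma^2f(x)+(1-\gamma^2)W/2$. Now apply (3) to $x'$. □

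## 3 Vector lifting relaxations

By the description in [13, Section 2.1], the feasible matrices of $\mathrm{GPP_{ZW}}$ are the Gram matrices of a unit vector $z_0$ and vectors $z_{ai}$ ($a\in V$, $1\le i\le k$) such that

$$
\sum_{i}z_{ai}=z_0,\qquad \sum_a z_{ai}=m_iz_0,\qquad \langle z_{ai},z_{aj}\rangle=0\quad(i\ne j). \tag{4}
$$

The objective is $\sum_{a<b}w_{ab}\bigl(1-\sum_i\langle z_{ai},z_{bi}\rangle\bigr)$. The relaxation $\mathrm{GPP_{ZWN}}$ also requires all inner products to be nonnegative. For vector lifting, a fractional partition can be read off directly.

**Proposition 3.** *For all sizes and all nonnegative weights, $\mathrm{GPP_{ZW}}\le 2\,\mathrm{OPT}$.*

*Proof.* By (4), the numbers $X_{ai}=\langle z_0,z_{ai}\rangle=\|z_{ai}\|^2$ form a fractional partition. Let $h_a$ be the concatenation of the vectors $z_{ai}-X_{ai}z_0$, $i=1,\dots,k$. Then

$$
\sum_i\langle z_{ai},z_{bi}\rangle=\langle X_a,X_b\rangle+\langle h_a,h_b\rangle,\qquad \|h_a\|^2=1-\|X_a\|^2 .
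$$

It follows that

$$
-\langle h_a,h_b\rangle\le 1-\tfrac12\bigl(\|X_a\|^2+\|X_b\|^2\bigr)\le 1-\langle X_a,X_b\rangle .
$$

The objective value is thus at most $2F(X)$, and Lemma 1 applies. □

## 4 Matrix lifting relaxations

Every relaxation in this section has value at most $W$, because $Y\ge0$. By Lemma 1, its value is at most $\mathrm{OPT}/(1-s)$. This gives the factor 2 when $s\le1/2$. In the proofs below we therefore assume that $s>1/2$, so that Lemma 2 is available.

### 4.1 The relaxation with triangle inequalities

We bound the linear relaxation

$$
(\mathrm{GPP_{LP}})\qquad
\begin{array}{rl}
\max & \sum_{a<b} w_{ab}(1-Y_{ab})\\
\text{s.t.} & \operatorname{diag}(Y)=u,\quad \operatorname{tr}(JY)=\sum_{i=1}^k m_i^2,\\
& Y=Y^{\mathrm T},\quad 0\le Y\le J,\quad Y\text{ satisfies (1)},
\end{array}
$$

whose feasible set contains that of $\mathrm{GPP_{RS\triangle}}$. For feasible $Y$, the matrix $J-Y$ is a semimetric. That is, it is symmetric and nonnegative, has zero diagonal, and satisfies the triangle inequality.

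**Lemma 4.** *Let $d$ be a semimetric on $V$ with values in $[0,1]$. Then there is a vector $y\in[0,1]^n$ such that $y_ay_b\le 1-d_{ab}$ for all $a,b$, and*

$$
\Bigl(\sum_a y_a\Bigr)^2\ \ge\ n^2-2\sum_{a,b}d_{ab},
$$

*where the last sum is over all ordered pairs.*

*Proof.* We may assume that all $d_{ab}<1$. The general case follows by applying the result to $(1-\varepsilon)d$ and taking a limit point as $\varepsilon\to0$.

Put $c_{ab}=-\log(1-d_{ab})$, and let $a\mapsto a'$ be a permutation of $V$ that maximizes $\sum_a c_{aa'}$. By duality for the assignment problem, there are numbers $\lambda_a,\mu_a$ with $\lambda_a+\mu_b\ge c_{ab}$ for all $a,b$ and $\sum_a(\lambda_a+\mu_a)=\sum_a c_{aa'}$. Since $c$ is symmetric, $\ell=(\lambda+\mu)/2$ satisfies

$$
\ell_a+\ell_b\ge c_{ab}\quad\text{for all }a,b,\qquad \sum_a(\ell_a+\ell_{a'})=\sum_a c_{aa'} .
$$

Hence $\ell_a+\ell_{a'}=c_{aa'}$ for every $a$. Also $\ell_a\ge0$, because $c_{aa}=0$. For $y_a=e^{-\ell_a}\in(0,1]$ we obtain

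$$
y_ay_b\le 1-d_{ab},\qquad y_ay_{a'}=1-d_{aa'} .
$$

It remains to bound $\sum_a y_a$. Let

$$
Q_{ab}=d_{ab}+d_{a'b}+d_{ab'}+d_{a'b'} .
$$

The triangle inequalities for the paths $a,b,a'$ and $a,b',a'$ give $Q_{ab}\ge2d_{aa'}$. By symmetry, $Q_{ab}\ge 2d_{bb'}$. Therefore

$$
1-\tfrac12Q_{ab}\ \le\ \min\{y_ay_{a'},\,y_by_{b'}\}\ \le\ \sqrt{y_ay_{a'}}\,\sqrt{y_by_{b'}} .
$$

Since $a\mapsto a'$ is a permutation, $\sum_{a,b}Q_{ab}=4\sum_{a,b}d_{ab}$. Summing over all ordered pairs gives

$$
n^2-2\sum_{a,b}d_{ab}\le\Bigl(\sum_a\sqrt{y_ay_{a'}}\Bigr)^2\le\Bigl(\sum_a\frac{y_a+y_{a'}}2\Bigr)^2=\Bigl(\sum_a y_a\Bigr)^2. \qquad\square
$$

**Theorem 5.** *For all $k$, all sizes, and all nonnegative weights,*

$$
\mathrm{GPP_{RS\triangle}}\le \mathrm{GPP_{LP}}\le\min\Bigl\{2,\frac1{1-s}\Bigr\}\,\mathrm{OPT}.
$$

*Proof.* As noted above, we may assume that $s>1/2$. Let $Y$ be feasible for $\mathrm{GPP_{LP}}$, and set $d_{ab}=\frac K2(1-Y_{ab})$. Since $K\le2$, this is a semimetric with values in $[0,1]$. By (2),

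$$
n^2-2\sum_{a,b}d_{ab}=n^2-K(2nt-Kt^2)=(n-Kt)^2 .
$$

The vector $y$ from Lemma 4 thus satisfies $\sum_a y_a\ge n-Kt$. Lemma 2(i) yields

$$
\mathrm{OPT}\ge\frac1K\sum_{a<b}w_{ab}(1-y_ay_b)\ge\frac1K\sum_{a<b}w_{ab}d_{ab}=\frac12\sum_{a<b}w_{ab}(1-Y_{ab}). \qquad\square
$$

The value $\mathrm{GPP_{LP}}$ depends on the sizes only through $n$ and $s$. Consequently, two size vectors with the same sum and the same sum of squares have optimal values within a factor 2 of each other on every graph.

### 4.2 The relaxation without triangle inequalities

For $\mathrm{GPP_{RS}}$ the matrix $J-Y$ need not be a semimetric, and we use semidefiniteness instead. We begin with a special case that includes the bisection problem.

**Proposition 6.** *If $m_2=\dots=m_k$ and the weights are nonnegative, then $\mathrm{GPP_{RS}}\le2\,\mathrm{OPT}$.*

*Proof.* Here $K=k/(k-1)$. For feasible $Y$, the matrix

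$$
Z=J-K(J-Y)=\frac{kY-J}{k-1}
$$

is the Gram matrix of unit vectors $z_a$. By (2), their sum has length $n-Kt>0$. Let $c_a$ be the component of $z_a$ in the direction of this sum. Then $\sum_a c_a=n-Kt$ and

$$
Z_{ab}\ge c_ac_b-\sqrt{(1-c_a^2)(1-c_b^2)}\ge 2c_ac_b-1 .
$$

Put $y_a=\max\{c_a,0\}$. Since also $Z_{ab}\ge-1$, in all cases we have

$$
1-y_ay_b\ge\tfrac12(1-Z_{ab})=\tfrac K2(1-Y_{ab}).
$$

Now apply Lemma 2(i). □

For general sizes, $J-K(J-Y)$ need not be positive semidefinite. We then use the random hyperplanes of Goemans and Williamson [6]. A uniformly random hyperplane through the origin separates two vectors at angle $\varphi$ with probability $\varphi/\pi$, and

$$
\varphi/\pi\ge0.439\,(1-\cos\varphi)\qquad(0\le\varphi\le\pi). \tag{5}
$$

The analysis of our rounding requires the following estimate.

**Lemma 7.** *Let $0\le\alpha\le\beta\le\frac12$ and $0\le\varphi\le\pi$. Put*

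$$
C=\tfrac12\min\bigl\{(\sqrt\alpha+\sqrt\beta)^2,\ 1+\alpha\bigr\},\qquad
D=\alpha+\beta-\alpha\beta-\sqrt{\alpha\beta(2-\alpha)(2-\beta)}\,\cos\varphi .
$$

*Then*

$$
M:=\alpha+\beta-2\alpha\beta+\frac{\varphi}{\pi}\,C\ \ge\ \frac{14}{15}\min\{1,D\}.
$$

*Proof.* Write $r=\sqrt{\alpha\beta}$, $\ \sigma=r\sqrt{(2-\alpha)(2-\beta)}$, and $D_0=\alpha+\beta-\alpha\beta$, so that $D=D_0-\sigma\cos\varphi$. Using $\alpha+\beta\ge2r$ we find

$$
r^2\le\sigma\le r(2-r)\le D_0. \tag{6}
$$

*Case 1: $\varphi\le\pi/2$.* On this interval $M$ is linear in $\varphi$ and $D$ is convex, so it suffices to check $M\ge D$ at the endpoints. At $\varphi=0$ this is the inequality $\sigma\ge r^2$. At $\varphi=\pi/2$ it is $C/2\ge r^2$, which holds because $r\le\frac12$ and $C\ge\min\{2r,\frac12\}\ge r$.

*Case 2: $\varphi>\pi/2$ and $\beta+2r\le1$.* Then $C=\frac12(\sqrt\alpha+\sqrt\beta)^2\ge2r$. Also $r\le\frac13$, since $r\le\beta$. With $\eta=\alpha+\beta-2r\ge0$, and using (6),

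$$
M\ge\eta+2r\,(1-r+\varphi/\pi),\qquad D\le\eta+r(2-r)(1-\cos\varphi).
$$

The quotient $(1-r+\varphi/\pi)/(2-r)$ is nonincreasing in $r$. Hence $M\ge\frac{14}{15}D$ follows from the comparison at $r=\frac13$, which reads

$$
\frac23+\frac\varphi\pi\ \ge\ \frac79\,(1-\cos\varphi). \tag{7}
$$

Let $z=1-\varphi/\pi\in[0,\frac12]$. By concavity, $\sin(\pi z/2)\ge\sqrt2\,z$, so $1-\cos\varphi=2-2\sin^2(\pi z/2)\le2-4z^2$. The difference of the two sides of (7) is therefore at least $(1-9z+28z^2)/9$. This is positive, since $81<4\cdot28$.

*Case 3: $\varphi>\pi/2$ and $\beta+2r>1$.* Then $C=(1+\alpha)/2$. With $\varepsilon=\frac12-\beta\ge0$ we have

$$
\alpha+\beta-2\alpha\beta=\tfrac12-(1-2\alpha)\varepsilon,\qquad 0<D_0=C-(1-\alpha)\varepsilon .
$$

In particular, $C/D_0\ge1+2\varepsilon(1-\alpha)/(1+\alpha)$. By (6), $D\le D_0(1-\cos\varphi)$, so (5) gives $\varphi/\pi\ge0.439\,D/D_0$. It follows that

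$$
M\ge(0.939+\varepsilon B)\min\{1,D\},\qquad\text{where }B=0.878\,\frac{1-\alpha}{1+\alpha}-1+2\alpha .
$$

The convex function $(1-\alpha)/(1+\alpha)$ lies above its tangent $0.92-1.28\alpha$ at $\alpha=\frac14$. Moreover, $1<\beta+2r\le 2\alpha+\frac32\beta$ gives $\alpha>\frac18+\frac34\varepsilon$. Hence

$$
B\ge0.87616\,\alpha-0.19224\ge0.6\,\varepsilon-0.09 .
$$

Finally, $0.939+0.6\varepsilon^2-0.09\varepsilon\ge0.939-0.003375>14/15$. □

**Theorem 8.** *For all $k$, all sizes, and all nonnegative weights,*

$$
\mathrm{GPP_{RS}}\le\tfrac{15}{7}\,\mathrm{OPT}.
$$

*This remains true if the constraint $kY-J\succeq0$ is weakened to $Y\succeq0$.*

*Proof.* Let $Y$ be feasible, and write it as the Gram matrix of unit vectors $v_a\in\mathbb R^{n}$. Their sum has length $(\sum_i m_i^2)^{1/2}\ge m_1$. Let $v_0$ be the unit vector in the direction of the sum, and put $\delta_a=1-\langle v_a,v_0\rangle$. Since $Y\geq0$, we have

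$$
0\le\delta_a\le1,\qquad \sum_a\delta_a\le n-m_1=t. \tag{8}
$$

Write $v_a=(1-\delta_a)v_0+\sqrt{\delta_a(2-\delta_a)}\;\omega_a$, where $\omega_a$ is a unit vector orthogonal to $v_0$.

We first define the candidate vectors for Lemma 2(ii). Let $U=\{a:\delta_a<\frac12\}$, and write $\delta(S)=\sum_{a\in S}\delta_a$. Set $x^0_a=\min\{\delta_a,\frac12\}$. For $S\subseteq U$ set

$$
x^S_a=\begin{cases}
1/2 & \text{if } a\notin U,\\
\min\{1,\ \delta_a\,\delta(U)/\delta(S)\} & \text{if } a\in S \text{ and } \delta_a>0,\\
0 & \text{otherwise.}
\end{cases}
$$

Thus $x^S$ moves the entire mass $\delta(U)$ onto $S$ and truncates the entries at one. Each of these vectors has sum at most $\frac12|V\setminus U|+\delta(U)$, which is at most $t$ by (8).

Let $g$ be a standard Gaussian vector, and let $S=\{a\in U:\langle g,\omega_a\rangle>0\}$. Choose $x=x^0$ with probability $\frac12$, and each of $x=x^S$ and $x=x^{U\setminus S}$ with probability $\frac14$. We claim that

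$$
\mathbb E\,f_{ab}(x)\ge\tfrac7{15}(1-Y_{ab})\qquad\text{for all }a\ne b. \tag{9}
$$

If $a$ or $b$ lies outside $U$, then $f_{ab}(x)=\frac12$ for every outcome, and (9) follows from $Y_{ab}\ge0$.

Otherwise, label the pair so that $\alpha=\delta_a\le\beta=\delta_b$, and let $\varphi$ be the angle between $\omega_a$ and $\omega_b$. In the notation of Lemma 7, $1-Y_{ab}=D\le1$. We show that whenever $S$ contains exactly one of $a$ and $b$,

$$
f_{ab}(x^S)+f_{ab}(x^{U\setminus S})\ge2C. \tag{10}
$$

If $\alpha=0$, the left side is at least $\beta=2C$. If $\alpha>0$, let $p\in(0,1)$ be the fraction of $\delta(U)$ on the side containing $a$. The left side of (10) then equals

$$
\min\{1,\alpha/p\}+\min\{1,\beta/(1-p)\}.
$$

If neither term is truncated, this is at least $(\sqrt\alpha+\sqrt\beta)^2$ by the Cauchy–Schwarz inequality. Otherwise one term equals $1$ and the other is at least $\alpha$. This proves (10).

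The pair is separated with probability $\varphi/\pi$, and $f_{ab}\ge0$ for every outcome. Hence

$$
2\,\mathbb E\,f_{ab}(x)\ge\alpha+\beta-2\alpha\beta+\frac\varphi\pi\,C,
$$

and Lemma 7 gives (9).

By (9), some outcome satisfies $f(x)\ge\frac7{15}\sum_{a<b}w_{ab}(1-Y_{ab})$. The right side is at most $W/2$, so Lemma 2(ii) completes the proof. □

## 5 Tight instances

Let $\mathcal Q_k$ be the convex hull of the matrices $XX^{\mathrm T}$, where $X$ ranges over the incidence matrices of all partitions of $V$ into $k$ nonempty subsets of arbitrary sizes. Define

$$
(\mathrm{GPP_{ALL}})\qquad \max\Bigl\{\sum_{a<b}w_{ab}(1-Y_{ab}):\ Y\in\mathcal Q_k,\ \operatorname{tr}(JY)=\sum_{i=1}^k m_i^2\Bigr\}.
$$

This is the strongest bound obtainable from $\mathrm{GPP_{RS}}$ by adding inequalities that do not depend on the sizes. Both families of cutting planes in [13], the triangle and the independent set inequalities, are of this kind.

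**Theorem 9.** *Fix $k\ge2$. For even $n$, consider a perfect matching on $n$ vertices with unit weights. Choose the sizes so that $t\to\infty$ and $t/n\to0$ as $n\to\infty$. Then, for large $n$,*

$$
\mathrm{OPT}=\mathrm{GPP_{ZWN}}=t,\qquad \mathrm{GPP_{ALL}}=(2-o(1))\,t,\qquad \mathrm{GPP_{ZW}}=(2-o(1))\,t .
$$

*Proof.* Filling the subsets $2,\dots,k$ with vertices from $t$ distinct edges shows that $\mathrm{OPT}\ge t$. For a feasible point of $\mathrm{GPP_{ZWN}}$, let $X_{a1}=\langle z_0,z_{a1}\rangle$. By (4) and nonnegativity, $\langle z_0-z_{a1},z_0-z_{b1}\rangle\ge0$. Therefore

$$
1-\sum_i\langle z_{ai},z_{bi}\rangle\le1-\langle z_{a1},z_{b1}\rangle\le(1-X_{a1})+(1-X_{b1}).
$$

Summing over the matching gives $\mathrm{GPP_{ZWN}}\le t$. This proves the first statement. The upper bounds in the other two follow from Theorem 5 and Proposition 3.

For $\mathrm{GPP_{ALL}}$ we mix two partitions that both have the wrong sizes. Let $Y_0$ be the matrix of a partition with sizes $(n-k+1,1,\dots,1)$. Let $Y_1$ be the matrix of a partition with sizes $(n/2,\,n/2-k+2,\,1,\dots,1)$ whose first subset contains one endpoint of every edge. With $\nu(Y)=n^2-\operatorname{tr}(JY)$, we have $\nu(Y_0)=O(n)$ and $\nu(Y_1)=n^2/2+O(n)$.

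By (2), feasibility requires $\nu(Y)=2nt-Kt^2$. This holds for

$$
Y=(1-\lambda)Y_0+\lambda Y_1,\qquad \lambda=\frac{2nt-Kt^2-\nu(Y_0)}{\nu(Y_1)-\nu(Y_0)}=(4+o(1))\,\frac tn, \tag{11}
$$

and $\lambda\in[0,1]$ for large $n$. Since $Y_1$ cuts all $n/2$ edges, the value of $Y$ is at least $\lambda n/2=(2+o(1))t$.

For $\mathrm{GPP_{ZW}}$, let $p=m/n$. For each edge $e=\{a,b\}$, take vectors $h^e_1,\dots,h^e_k$ with Gram matrix $\operatorname{Diag}(p)-pp^{\mathrm T}$. These vectors sum to zero. Place the families of different edges in mutually orthogonal subspaces orthogonal to $z_0$. Then

$$
z_{ai}=p_iz_0+h_i^e,\qquad z_{bi}=p_iz_0-h^e_i
$$

satisfy (4). Each edge contributes $2(1-s)$, so by (2) the objective value is $n(1-s)=2t-Kt^2/n$. □

**Corollary 10.** *For every $k\ge2$, the gaps of $\mathrm{GPP_{LP}}$, $\mathrm{GPP_{RS\triangle}}$, $\mathrm{GPP_{ALL}}$, and $\mathrm{GPP_{ZW}}$ are equal to 2. The gap of $\mathrm{GPP_{RS}}$ is 2 for $k=2$, and lies in $[2,15/7]$ for $k\ge3$. All these statements remain true when $\mathrm{OPT}$ is replaced by $\mathrm{GPP_{ZWN}}$ in the definition of the gap.*

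*Proof.* We have $\mathrm{OPT}\le\mathrm{GPP_{ZWN}}$ and

$$
\mathrm{GPP_{ALL}}\le\mathrm{GPP_{RS\triangle}}\le\min\{\mathrm{GPP_{LP}},\mathrm{GPP_{RS}}\}.
$$

The upper bounds follow from Propositions 3 and 6 and Theorems 5 and 8. The lower bounds follow from Theorem 9. □

Inequalities that depend on the sizes do not reduce the gap either, if their support is small. Given a function $r(n)=o(n)$, take $m_2=\dots=m_k=\lceil\max\{r(n),\sqrt n\}\rceil$. Every partition of at most $r(n)$ vertices into at most $k$ classes extends to a partition of $V$ with sizes $m$. The matrix (11) therefore satisfies every linear inequality that is valid for these sizes and involves at most $r(n)$ vertices.

For the linear relaxation, Theorem 5 is also sharp for every choice of the proportions $m_i/n$. A related classical result is that the metric relaxation of the unconstrained maximum cut problem has gap 2, see Poljak and Tuza [10].

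**Proposition 11.** *Fix $m$. Consider the disjoint union of $nN$ complete graphs on $N$ vertices, with unit weights and size vector $N^2m$. Then*

$$
\lim_{N\to\infty}\frac{\mathrm{GPP_{LP}}}{\mathrm{OPT}}=\min\Bigl\{2,\frac1{1-s}\Bigr\}.
$$

*Proof.* A complete graph with $N_i$ vertices in subset $i$ has $\frac12(N^2-\sum_iN_i^2)$ cut edges. The average of $N_i$ over the complete graphs is $Nm_i/n$. By convexity, $\mathrm{OPT}\le(1-s)\frac N{N-1}W$.

Fix $0<\theta<\min\{1,2(1-s)\}$ and put $\bar n=N^2n$. Let $Y$ have unit diagonal, with $1-Y_{ab}=\theta$ on edges and

$$
1-Y_{ab}=\rho:=\frac{(1-s)\bar n-(N-1)\theta}{\bar n-N}
$$

on nonedges. Then $\operatorname{tr}(JY)=s\bar n^2$, as required.

Since $\rho\to1-s$, we have $\theta/2\le\rho\le1$ for large $N$. Every triple of distinct vertices has distances $(\theta,\theta,\theta)$, $(\theta,\rho,\rho)$, or $(\rho,\rho,\rho)$, so (1) holds. Thus $\mathrm{GPP_{LP}}\ge\theta W$ for large $N$. Let $\theta$ tend to its upper limit, and use Theorem 5 for the reverse inequality. □

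**Remark 12.** No such factor exists for the minimization problem, already for $k=2$. Take two disjoint complete graphs on $n/2$ vertices and $m_1>m_2$. The minimum is positive. However, a suitable convex combination of $J$ and the matrix of the partition into components is feasible for $\mathrm{GPP_{RS\triangle}}$ and has value zero.

## 6 Conclusion

For the maximum $k$-partition problem with nonnegative weights, one equation for the sizes and the triangle inequalities determine the optimum within a factor 2, for any number of subsets. This factor cannot be reduced by semidefiniteness or by cutting planes that ignore the sizes. The much larger relaxation $\mathrm{GPP_{ZW}}$ has the same gap.

Without triangle inequalities we have located the gap of $\mathrm{GPP_{RS}}$ between 2 and $15/7$, but we have not determined it exactly for $k\ge3$. We conjecture that it equals 2. We also leave open the exact gap of $\mathrm{GPP_{ZWN}}$, which is tight on the instances of Theorem 9.
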